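# Truthful and Sybil-Proof Refunds of Riskless MEV: Three Arbitrageurs Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

RediSwap (Zhang, Yang, and Zhang) auctions the Maximal Extractable Value (MEV) in a Constant Function Market Maker (CFMM) to arbitrageurs with private price beliefs. It refunds the proceeds to users and liquidity providers. Part of this value is *riskless*: users and pools could realize it by trading among themselves. In RediSwap's own running example, the riskless part is 91⅓, while the refunds total 54.

We ask when a truthful mechanism can refund every group of users and pools all of its riskless MEV and remain Sybil-proof, in the sense that added orders never lower a user's refund. We consider any connected network of pools with bounded price ranges, $d$ risky tokens, and refunds in a numéraire. There are $n$ arbitrageurs, each with linear utility, ample capital, and one report.

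RediSwap achieves this exactly when $n\ge \ell+2$, where $\ell$ is the length of the longest simple path from the numéraire. A deterministic mechanism with a single winner can achieve it exactly when $n\ge d+2$. Our main result is that three arbitrageurs suffice on every such network if the mechanism may broker trades between them, and that two never do. With four, all trades can also settle at one price vector.

**Keywords:** Decentralized Finance, MEV Redistribution, Mechanism Design, Core

## 1 Introduction

Users and liquidity providers (LPs) of a CFMM lose value to arbitrageurs. Users are pushed to their limit prices, and LPs incur loss-versus-rebalancing (LVR) [2]. RediSwap [1] returns some of this value. Each arbitrageur reports a belief about the external price, and each order and the pool's rebalancing trade are sold in separate second-price auctions. Each auction's revenue goes to the corresponding user or to the LPs.

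RediSwap is truthful and Sybil-proof, but these properties say nothing about the size of the refunds. A small refund is understandable when the value comes from one arbitrageur's access to a better external price. Some MEV, however, needs no external market. It arises when a buy order crosses a sell order, when an order crosses the pool, or when trades close a profitable cycle.

A batch auction that clears at a market price leaves this value with the participants. But it is not Sybil-proof, because one more seller can lower the price for all the others. RediSwap isolates the orders from one another, and in doing so it can hand the riskless value to arbitrageurs. Can a mechanism have both guarantees?

### 1.1 This Work

We call a mechanism *stable* if every group of orders and pools is refunded at least what it could earn by trading internally. We show that the riskless MEV is the largest total refund that can be promised regardless of beliefs. We then determine how many arbitrageurs stability requires.

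Our approach is to refund every participant its loss at a common reference price that depends only on the reports. Such refunds are stable and Sybil-proof, so the difficulty is to finance them truthfully. A single auction can do so if the reference price lies deep enough in the convex hull of the reports, which takes $d+2$ reports.

With three reports, we use their coordinate-wise median. The second price of an order may fall short of its value at this median. We cover the shortfall with a small side auction in which one arbitrageur trades with another. Its revenue is the slack in a triangle inequality, and this slack is always large enough.

### 1.2 Our Contributions

The following thresholds hold for deterministic, truthful, Sybil-proof mechanisms on every connected network, in the model of Section 3.

| Mechanisms | Stability is achievable exactly when | Theorems |
|---|---|---|
| RediSwap, run on every pool | $n\ge \ell+2$ | 1 |
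| Any mechanism with a single winner | $n\ge d+2$ | 2, 3 |
| Any mechanism | $n\ge 3$ | 4, 5 |

In Section 4, we characterize riskless MEV and analyze RediSwap. Three arbitrageurs are enough for it if every pool contains the numéraire. Below its threshold, it guarantees no positive fraction of the riskless MEV.

In Section 5, we revisit the single-winner strawman that [1] discards because it is not Sybil-proof. Changing only its refund rule repairs it. The matching lower bound allows arbitrary allocation and payment rules.

In Section 6, we give our mechanism for three arbitrageurs. No user receives less than under RediSwap. With two arbitrageurs, stability is impossible. If their positions are at most a constant multiple of the available volume, no positive fraction can be guaranteed. We also give a uniform-price mechanism for four arbitrageurs.

## 2 Related Work

**Mechanism design for AMMs.** The closest work is RediSwap [1]. We take from it the model, the decomposition of MEV into individual losses, and the two auction formats that we analyze. Its authors list atomic arbitrage as a future direction. Chan, Wu, and Shi [3], Li, Shi, and Zhang [4], and the Otter mechanism [5] study strategic users of a two-asset pool. They ask that deviations be unprofitable. We follow [1] in asking that fake orders be harmless, and we bound the refunds from below. The two kinds of guarantee are incomparable.

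**Sybil-proofness.** Mazorra and Della Penna [6] study rebates under which splitting an identity is unprofitable. In general cooperative games, they show that symmetric rebates of this kind can guarantee only an exponentially small fraction of the value. Pan et al. [7] characterize the second-price auction by its resistance to fake bidders. As in [1], our set of bidders is fixed.

**The core and population monotonicity.** Stability is a core condition, and obtaining it from a price vector is classical [8]. The Sybil-proofness of [1] is a form of population monotonicity. Its conflict with the core in two-sided markets is known [9, 10]. Our results count the privately informed outside traders needed to resolve this conflict. We know of no earlier study of that question.

**Techniques.** Our side auction is a Groves mechanism [11]. That trade is easier to finance when traders may be on either side is an insight of [12]. We view a pool as a continuum of limit orders, as in [13]. Lemma 2 follows the path-and-loop reasoning of Shostak [14]. Our lower bounds adapt the equal-revenue argument from prior-free auctions [15].

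## 3 Model

### 3.1 The Basic Model

**Tokens and pools.** The tokens are $0,1,\dots,d$, where $d\ge1$ and token $0$ is the numéraire. We write $e_A$ for one unit of token $A$. The tokens form a connected graph $G$ with a CFMM pool on each edge. Let $\ell$ be the number of edges on a longest simple path starting at $0$. The single pool of [1] has $d=\ell=1$.

A trading curve is the graph of a decreasing, differentiable, strictly convex function on a compact interval. A pool $j$ starts at a state $s$ on its curve. It may move to any state $s'$ on or above the curve, within the curve's bounding box. The resulting vectors $s-s'$ form the set $T_j$ of trades that it can hand over.

**Users.** An order $j$ is a vector $o=ae_A-be_B$, where $AB$ is an edge and $a,b>0$. It offers $a$ units of $A$ for $b$ units of $B$. Its set of trades is $T_j=\{\lambda o:0\le\lambda\le1\}$. Our mechanisms fill each user's order completely or not at all, while our lower bounds allow partial fills. As in [1], orders are taken as given, their amounts are net of fees, and arbitrageurs pay no swap fees.

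We call orders and pools *participants*. Each $T_j$ is compact and convex and contains $0$.

**Arbitrageurs.** Let $P=\{v\in\mathbb R^{d+1}_{\ge0}:v_0=1\}$ be the set of price vectors. Arbitrageur $i\in[n]$ has a private belief $v_i$ and submits a report $q_i$, both strictly positive vectors in $P$. It values a token vector $z$ at $v_i\cdot z$ and has no capital constraint. Define

$$V_j(v)=\max_{t\in T_j}t\cdot v,\qquad \mathsf{MEV}(v)=\sum_j V_j(v).$$

For an order, $V_j(v)=(o\cdot v)^+$ is the user's loss in [1]. For a pool, it is the potential $\phi(s,v)$, which is the LVR. These functions are convex and nonnegative.

### 3.2 MEV-Redistribution Mechanism

We describe a bundle and its payments by their net effect.

**Definition 1 (Mechanism).** A mechanism takes the pool states, a finite multiset $M$ of orders, and reports $\mathbf q$. It deterministically outputs a trade $t_j\in T_j$ and a refund $r_j\ge0$ for each participant, and a token vector $z_i$ for each arbitrageur, such that

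$$\sum_i z_i+\Big(\sum_j r_j\Big)e_0=\sum_j t_j. \tag{1}$$

Identical orders receive identical refunds.

As in both mechanisms of [1], orders execute at their limit prices and refunds are paid in the numéraire. A user's gain is therefore $r_j$. The vector $z_i$ includes arbitrageur $i$'s payments. Writing $R=\sum_j r_j$ and multiplying (1) by any $v\in P$ gives

$$R\le \mathsf{MEV}(v)-\sum_i v\cdot z_i. \tag{2}$$

A mechanism has a *single winner* if at most one $z_i$ is nonzero on every input. It has *leverage at most $\kappa$* if, on every input, $|z_{iA}|\le\kappa\sum_j\max_{t\in T_j}|t_A|$ for all $i$ and all risky tokens $A$.

### 3.3 Desired Properties

**Definition 2 (Truthful).** For all states, orders, and other reports, reporting $q_i=v_i$ maximizes $v_i\cdot z_i$ and makes it nonnegative.

As in [1], this concerns an arbitrageur who owns none of the orders.

**Definition 3 (Sybil-proof).** For fixed states and reports, adding orders to $M$ never lowers the refund of an order already in $M$.

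This is the property that [1] states in words. Its displayed inequality has the two sides reversed. Both versions hold for RediSwap and for our mechanisms, because an order's refund depends only on that order and the reports.

**Definition 4 (Stable).** The *riskless MEV* of a set $C$ of participants is the most numéraire it can produce without an outside supply of any risky token:

$$\rho(C)=\max\Big\{t_0:\ t\in\sum_{j\in C}T_j,\ \ t_A\ge0\text{ for all }A\ne0\Big\}.$$

A mechanism is *$\alpha$-stable* if $\sum_{j\in C}r_j\ge\alpha\rho(C)$ for every input and every $C$. It is *stable* if it is $1$-stable.

## 4 Riskless MEV

### 4.1 Riskless MEV = The Least MEV over All Beliefs

**Lemma 1.** *We have $\rho(C)=\inf_{v\in P}\sum_{j\in C}V_j(v)$. Consequently, a mechanism is $\alpha$-stable if every input admits some $p\in P$ with $r_j\ge\alpha V_j(p)$ for all $j$.*

*Proof.* The quantity $\inf_{v\in P}t\cdot v$ equals $t_0$ if all risky coordinates of $t$ are nonnegative, and $-\infty$ otherwise. Hence $\rho(C)=\max_t\inf_v t\cdot v$. The function is bilinear, both domains are convex, and the domain of $t$ is compact. The minimax theorem [16] therefore lets us exchange the two operations. ∎

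If all arbitrageurs believe $v$, a truthful mechanism refunds at most $\mathsf{MEV}(v)$, by (2). So no guarantee on the total refund that holds for all beliefs can exceed the riskless MEV.

**Example 1.** Consider Example 3 of [1]. The pool has curve $xy=400$, here restricted to $1\le x\le100$, and state $(4,100)$. The orders are $8e_1-25e_0$, $30e_1-12e_0$, and $20e_0-10e_1$. Two arbitrageurs value the risky token at $4$ and $1$. RediSwap refunds $18+36=54$.

The last two orders together hand over $20$ risky tokens and $8$ units of the numéraire. Selling the $20$ tokens to the pool yields $100-400/24=83\frac13$. Thus $91\frac13$ is available without any arbitrageur. This is the exact riskless MEV, since $\mathsf{MEV}=91\frac13$ at the price $25/36$.

### 4.2 When RediSwap Is Stable

On a network, RediSwap sells each participant $j$ to an arbitrageur $i$ who maximizes $V_j(q_i)$. The winner takes the trade in $T_j$ that is best for its report. It pays the second-highest value, which is refunded to $j$. This is truthful by the argument of [1]: a winner with belief $v$ obtains at most $V_j(v)$, with equality if it is honest, at a price that its report does not affect.

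Whether these refunds are stable depends on the graph through the following lemma, proved in Appendix A.1.

**Lemma 2.** *Let $r_j\ge0$ for each participant $j$. Suppose that every set of at most $\ell+1$ participants admits a $v\in P$ with $V_j(v)\le r_j$ for all its members. Then a single $p\in P$ satisfies $V_j(p)\le r_j$ for all participants.*

**Example 2 (Ladder).** Take a simple path $0=A_0,A_1,\dots,A_k$ and $0<\varepsilon<1/2$. The orders are

$$o_h=e_{A_{h-1}}-e_{A_h}\quad(1\le h\le k),\qquad o_{k+1}=e_{A_k}-\varepsilon e_{A_{k-1}}.$$

Fill the last two completely and the others to the fraction $1-\varepsilon$. This produces $(1-\varepsilon)e_0$, so the riskless MEV is at least $1-\varepsilon$.

For $1\le h\le k+1$, let the belief $v^h$ equal $\varepsilon$ on $A_h,\dots,A_k$ and $1$ elsewhere. Thus $v^{k+1}$ is the all-ones vector. For $h\le k$, order $o_h$ is worth $1-\varepsilon$ at $v^h$ and $0$ at the other beliefs. Order $o_{k+1}$ is worth $1-\varepsilon$ at $v^{k+1}$ and at most $\varepsilon$ at the others.

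**Theorem 1.** *RediSwap is stable if $n\ge\ell+2$. If $n\le\ell+1$, it is not $\alpha$-stable for any $\alpha>0$.*

*Proof.* For each $j$, all reports but at most one satisfy $V_j(q_i)\le r_j$. If $n\ge\ell+2$, then for any $\ell+1$ participants some report satisfies all their inequalities. Apply Lemmas 2 and 1.

If $2\le n\le\ell+1$, use the ladder with $k=n-1$ and reports $v^1,\dots,v^n$. Its orders receive at most $\varepsilon$ in total, and $\varepsilon$ is arbitrary. If $n=1$, they receive nothing. ∎

## 5 Strawman Design

The strawman of [1] sells everything to the arbitrageur with the largest $\mathsf{MEV}(q_i)$ and charges the second-largest value. It is truthful for the same reason as RediSwap. Its refunds are proportional to the winner's values, so fake orders can dilute them. We keep the auction and replace the refund rule.

### 5.1 Mechanism Description

Radon's theorem states that any $d+2$ points in a $d$-dimensional affine space can be split into two groups whose convex hulls intersect.

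- **Radon refunds** ($n\ge d+2$). Split $q_1,\dots,q_{d+2}$ in this way and choose a point $p$ in both hulls, using only the reports. Refund $V_j(p)$ to each participant $j$.
- **Trimmed-mean refunds** ($n\ge\ell+2$). Discard the largest of $V_j(q_1),\dots,V_j(q_n)$. Refund the average of the remaining $n-1$ values to $j$.

Under either rule, an order is refunded whether or not the winner fills it. The remaining revenue goes to the LPs.

### 5.2 Analysis of Single-Winner Mechanisms

**Theorem 2.** *The strawman's revenue covers either refund rule, and the resulting mechanism is truthful and Sybil-proof. Moreover:*

*(a) For $n\ge d+2$, Radon refunds are stable.*

*(b) For $n\ge\ell+2$, trimmed-mean refunds are $\frac{n-\ell-1}{n-1}$-stable.*

*(c) Suppose that $n\ge\ell+2$ and $G$ has $n-1$ paths of length $\ell$ that start at $0$ and are otherwise disjoint. Then no Sybil-proof refund rule for the strawman improves on the fraction in (b).*

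*Proof.* The refunds do not enter the arbitrageurs' utilities. An order's refund depends only on that order and the reports. This gives truthfulness and Sybil-proofness.

For (a), the function $\mathsf{MEV}$ is convex, so each of the two groups contains a report with $\mathsf{MEV}(q_i)\ge\mathsf{MEV}(p)$. The second price is therefore at least $\sum_jV_j(p)$. Stability follows from Lemma 1.

For (b), each trimmed mean $\bar r_j$ is at most the average of $V_j$ over the $n-1$ losers. Hence $\sum_j\bar r_j$ is at most the second price.

Let $\alpha=\frac{n-\ell-1}{n-1}$ and take at most $\ell+1$ participants. At least $n-\ell-1$ reports are discarded for none of them. By convexity, the average $v$ of these reports satisfies $V_j(v)\le\bar r_j/\alpha$ for each of these participants. Apply Lemma 2 to the numbers $\bar r_j/\alpha$, and then Lemma 1.

Part (c) is proved in Appendix A.2. ∎

Reserve prices and other changes to the auction cannot lower the threshold in (a).

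**Theorem 3.** *If $n\le d+1$, no truthful, Sybil-proof mechanism with a single winner is stable.*

The proof is in Appendix A.4. It places the beliefs at the vertices of a nearly flat simplex. Stability forces the mechanism to charge some arbitrageur a premium proportional to the simplex's thickness. The other reports reveal almost nothing about that thickness.

## 6 Our Mechanism

Both thresholds so far grow with the network. We remove this dependence by letting arbitrageurs trade with one another.

### 6.1 Mechanism Description

Let $n\ge3$ and call arbitrageurs $1,2,3$ the *panel*. The reference price $p$ is the coordinate-wise median of $q_1,q_2,q_3$. All ties are broken in a fixed order.

**Side auction.** For an order $o=ae_A-be_B$ between two risky tokens, consider the order and its two legs:

$$\mathcal G=\{ae_A,\ -be_B,\ o\},\qquad \delta(u,v)=\max_{g\in\mathcal G}|g\cdot(u-v)|.$$

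Choose distinct panel members $i,k$ and a basket $g\in\mathcal G$ to maximize $g\cdot(q_i-q_k)$. Let $h$ be the third member. Then $k$ delivers $g$ to $i$, and

$$i\text{ pays }\ g\cdot q_k+\delta(q_k,q_h),\qquad k\text{ receives }\ g\cdot q_i-\delta(q_i,q_h).$$

The mechanism keeps the difference.

**Slicing a pool.** Consider a pool between risky tokens $A$ and $B$, with curve $y=F(x)$ and state $(x_0,F(x_0))$. We treat it as the continuum of orders

$$o_x=\operatorname{sign}(x_0-x)\,\big(e_A+F'(x)e_B\big),$$

where $x$ ranges over the domain of $F$. The trades and payments of these *slices* are integrated with respect to $x$.

The mechanism has three rules.

- **Bundle generation rule.** The *lots* are the orders, the pools that contain the numéraire, and the slices of the other pools. Allocate each lot as in RediSwap, leaving it unfilled if nobody values it positively. For each order or slice between two risky tokens, also run a side auction.
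- **Payment rule.** Charge the second price for each lot, together with the side-auction payments.
- **Refund rule.** Refund each order $j$ the larger of its second price and $V_j(p)$. Refund each pool $V_j(p)$. The remaining revenue goes to the LPs.

**Example 3.** On a triangle with tokens $0,A,B$, take the orders

$$o_1=100e_0-100e_A,\qquad o_2=100e_A-100e_B,\qquad o_3=100e_B-99e_0.$$

They sum to $e_0$. Suppose that the reports are as follows.

| $i$ | $(q_{iA},q_{iB})$ | value of $o_1$ | value of $o_2$ | value of $o_3$ |
|---|---|---|---|---|
| 1 | $(0.99,\,0.99)$ | 1 | 0 | 0 |
| 2 | $(1,\,0.99)$ | 0 | 1 | 0 |
| 3 | $(1,\,1)$ | 0 | 0 | 1 |

RediSwap refunds these users nothing. In our mechanism, $(p_A,p_B)=(1,0.99)$, so $o_2$ is owed $1$. All three distances in its side auction equal $1$. One maximizing trade has arbitrageur 1 deliver $100e_A$ to arbitrageur 2. The buyer pays $100$ and the seller receives $99$, which finances the refund.

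### 6.2 Analysis of Our Mechanism

For $g\in\mathcal G$, let $\mu_g$ be the median of $g\cdot q_1,\ g\cdot q_2,\ g\cdot q_3$.

**Lemma 3.** *The side auction for $o$ is truthful, and its revenue is at least $|o\cdot p-\mu_o|$.*

*Proof.* Consider a panel member with belief $v$, facing reports $q'$ and $q''$. If it trades with the member reporting $q'$, its utility is $\pm g\cdot(v-q')-\delta(q',q'')$. The case of $q''$ is symmetric. If it does not trade, its utility is $0$. So no report earns more than

$$\max\{\delta(v,q'),\ \delta(v,q''),\ \delta(q',q'')\}-\delta(q',q'').$$

This quantity is nonnegative, and the honest report earns it.

The revenue is $\delta(q_i,q_h)+\delta(q_k,q_h)-\delta(q_i,q_k)$. We use two identities for real numbers:

$$\max\{|x|,|y|,|x+y|\}=\tfrac12\big(|x|+|y|+|x+y|\big),$$

$$\tfrac12\big(|x-z|+|y-z|-|x-y|\big)=|z-\operatorname{med}(x,y,z)|.$$

The first gives $\delta(u,v)=\frac12\sum_{g\in\mathcal G}|g\cdot(u-v)|$. By the second, the revenue equals

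$$\sum_{g\in\mathcal G}|g\cdot q_h-\mu_g|=a|q_{hA}-p_A|+b|q_{hB}-p_B|+|o\cdot q_h-\mu_o|.$$

The first two terms sum to at least $|o\cdot p-o\cdot q_h|$. The triangle inequality finishes the proof. ∎

**Theorem 4.** *For every connected network and every $n\ge3$, our mechanism is truthful, Sybil-proof, and stable, with leverage at most $4$. Every user's refund is at least that under RediSwap.*

*Proof.* We first check the sliced pools. The function $v_A+F'(x)v_B$ is increasing in $x$. So the slices with positive value at a belief $v$ form an interval with endpoint $x_0$. Filling them moves the pool to the best state for $v$, and hence

$$V_j(v)=\int(o_x\cdot v)^+\,dx. \tag{3}$$

The slices filled by the mechanism form an interval with endpoints $x^-\le x_0\le x^+$. The pool ends at

$$\big(x^-+x^+-x_0,\ \ F(x^-)+F(x^+)-F(x_0)\big).$$

This point is in the bounding box, and by convexity it is on or above the curve. So the pool's trade belongs to $T_j$.

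Next, we show that each lot raises at least its value at $p$.

*Case 1: the lot involves the numéraire.* Its value is a convex function of one coordinate. Its value at $p$ equals that of the median panel member and is at most that of one of the other two. So the second price suffices.

*Case 2: the lot is an order or slice $o$ between risky tokens.* Its second price is at least $\mu_o^+$. By Lemma 3, it raises at least

$$\mu_o^++|o\cdot p-\mu_o|\ \ge\ (o\cdot p)^+.$$

Every lot also raises at least its second price. Together with (3), this shows that the revenue covers the refunds. Stability follows from Lemma 1.

The lots do not depend on the reports, so each arbitrageur's utility is a sum and integral of utilities in truthful auctions. An order's refund depends only on that order and the reports, and it is at least the second price. Finally, an order or slice $o$ changes a position in token $A$ by at most $2|o_A|$. A pool's slices satisfy $\int|(o_x)_A|\,dx\le2\max_{t\in T_j}|t_A|$. This gives the leverage bound. ∎

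The number three cannot be improved, even for a single pool.

**Theorem 5.** *Let $n\le2$, and consider any truthful, Sybil-proof mechanism on any connected network.*

*(a) The mechanism is not stable.*

*(b) If it has leverage at most $\kappa$ for some finite $\kappa$, it is not $\alpha$-stable for any $\alpha>0$.*

The proof is in Appendix A.5.

### 6.3 A Uniform Price with Four Arbitrageurs

With $n\ge4$, RediSwap can create riskless profit of its own. On one pool, a seller with a loose limit receives the second-highest report, while such a buyer pays the second-lowest. Anyone who submits both orders earns the difference, before fees. The following mechanism avoids this.

Keep the panel and its median $p$. For each belief $v$, fix a maximizer $t_j(v)$ of $t\cdot v$ over $T_j$, taking $0$ when $V_j(v)=0$. Let $Z(v)=\sum_jt_j(v)$. For a panel member $i$, let $Q_i$ be the coordinate box spanned by the other two members' reports, and set

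$$L^{\pm}_{iA}=\sup_{v\in Q_i}\big(\pm Z_A(v)\big)^+.$$

The box $Q_i$ contains $p$ and does not depend on $q_i$.

1. Each participant $j$ hands over $t_j(p)$ and is refunded $V_j(p)$.
2. For each risky token $A$ with $q_{4A}<p_A$, the panel member $i$ with the highest report for $A$ buys $L^+_{iA}$ units. For each other risky token $A$, the member $i$ with the lowest report sells $L^-_{iA}$ units.
3. Arbitrageur 4 takes the remainder of each $Z_A(p)$, which may be negative.

All arbitrageurs trade at the prices $p$.

**Theorem 6.** *For $n\ge4$, this mechanism is truthful, Sybil-proof, and stable, with leverage at most $2$. Everyone's net transfer has value zero at $p$. In particular, no set of orders gains some token without losing another.*

*Proof.* The risky tokens balance by step 3. Every net transfer has value zero at $p$, so the numéraire balances too. The last claim holds because $p$ is strictly positive. Sybil-proofness and stability follow as before. Both $|Z_A(p)|$ and $L^\pm_{iA}$ are at most $\sum_j\max_{t\in T_j}|t_A|$, which gives the leverage bound.

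We check truthfulness token by token. Arbitrageur 4 cannot affect $p$ or the quantities $L^\pm_{iA}$. Reporting below $p_A$ gives it $Z_A(p)-L^+_{iA}\le0$ units, where $i$ is the highest member. Any other report gives it $Z_A(p)+L^-_{kA}\ge0$ units, where $k$ is the lowest. The honest report selects the better option and has nonnegative utility.

Now take a panel member $i$, and let $\underline q\le\overline q$ be the other two members' reports for $A$. Whatever vector $i$ reports, it does one of three things in token $A$:

- nothing;
- buy $L^+_{iA}$ units at price $\overline q$, which is possible only if $q_{4A}<\overline q$;
- sell $L^-_{iA}$ units at price $\underline q$, which is possible only if $q_{4A}\ge\underline q$.

These options do not depend on $q_i$. If $v_{iA}>\overline q$, honesty obtains the purchase when it is possible, and nothing otherwise. The case $v_{iA}<\underline q$ is symmetric. In the remaining case, no option is profitable and honesty earns zero. ∎

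## 7 Conclusion, Discussion, and Future Work

In the model of Section 3, truthfulness and Sybil-proofness are compatible with refunding all riskless MEV exactly when there are at least three arbitrageurs.

**Scope.** Our refund guarantees hold for all reports, including collusive ones. Our incentive guarantees do not cover collusion, multiple reports, or arbitrageurs who own orders. In particular, we prove no analogue of the equilibrium with Sybil orders in [1, Theorem 5]. A panel member who owns an order may gain by moving $p$.

**Implementation considerations.** Our mechanisms require transfers between arbitrageurs. The mechanism of Theorem 4 runs a side auction even for unfilled slices, so its volume can be comparable to a pool's reserves. The mechanism of Theorem 6 is more economical when beliefs are close. If the panel agrees, no two arbitrageurs trade a token in opposite directions.

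**Future directions.** We do not know whether three arbitrageurs suffice on every network for a uniform price, or for stability without side trades. Arbitrageurs with limited capital are another natural next case.

## A Missing Proofs

### A.1 Proof of Lemma 2

On $P$, the condition $V_j(v)\le r_j$ is a family of inequalities $av_A-bv_B\le r_j$ with $a,b>0$. An order contributes one. A pool contributes one for each other state on its curve. Write each as

$$v_B\ge f(v_A),\qquad f(x)=(ax-r_j)/b,$$

and regard it as an arc from $A$ to $B$. The map $f$ is increasing and sends nonpositive numbers to nonpositive numbers.

A *chain* is a sequence of arcs along a simple path from $0$. Its *value* is obtained by applying their maps in order to the number $1$. The empty chain has value $1$. Let $p_B$ be the supremum of $0$ and the values of all chains ending at $B$. Then $p_0=1$.

A chain involves at most $\ell$ participants, so the hypothesis supplies a vector $v$ satisfying all its arcs. If the chain ends at $B$, its value is at most $v_B$. There are finitely many sets of participants, so $p_B$ is finite and $p\in P$.

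Fix an arc $f$ from $A$ to $B$. To prove $f(p_A)\le p_B$, it suffices to prove $f(L)\le p_B$ for every chain to $A$ of value $L>0$.

**Case 1:** $B$ is not on the chain. Appending $f$ gives a chain to $B$ of value $f(L)$.

**Case 2:** $B$ is on the chain. Let $L'$ be the value of the prefix ending at $B$. Then $0<L'\le p_B$. The rest of the chain, followed by $f$, composes to a map $\psi(x)=\gamma x-c$ with $c\ge0$ and $\psi(L')=f(L)$.

At most $\ell+1$ participants are involved, so some $v\in P$ satisfies the whole chain and $f$. This gives $v_B\ge L'$ and $\psi(v_B)\le v_B$. Since $\psi(x)/x$ is nondecreasing for $x>0$, we obtain $f(L)=\psi(L')\le L'\le p_B$. ∎

### A.2 Proof of Theorem 2(c)

Put the ladder of Example 2, with $k=\ell$, on each of the $n-1$ paths. On path $g$, give the prices $v^h$ to arbitrageur $g+h$ for $h=1,\dots,\ell$, with indices taken cyclically in $\{1,\dots,n-1\}$. Set all other coordinates of all reports to $1$. Each of the first $n-1$ arbitrageurs then has such a role on exactly $\ell$ paths.

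Suppose that a Sybil-proof refund rule is $\alpha$-stable. Add $N$ copies of one order $o_h$ with $h\le\ell$. Only one arbitrageur values them, so the second price stays bounded as $N\to\infty$. Each copy receives at least the original order's refund, which must therefore be zero. By $\alpha$-stability, the last order of each ladder receives at least $\alpha(1-\varepsilon)$.

Now instead add $N$ copies of every ladder's last order. The second price is at most the largest value among the first $n-1$ arbitrageurs. Hence

$$N(n-1)\,\alpha(1-\varepsilon)\le N(n-1-\ell+\ell\varepsilon)+O(1).$$

Let $N\to\infty$ and then $\varepsilon\to0$. ∎

### A.3 A Counting Lemma

Both remaining proofs use the same construction. Fix $n\ge2$ and integers $0<D_1<\dots<D_m$. Write $D(u)=\sum_iu_i$, and let

$$\mathcal U=\big\{u\in\mathbb Z^n:\ 1\le u_1,\dots,u_{n-1}\le D_m,\ \ D(u)\in\{D_1,\dots,D_m\}\big\}.$$

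A *$k$-line* is a maximal subset of $\mathcal U$ whose points agree outside coordinate $k$.

**Lemma 4.** *Let $X_1,\dots,X_n:\mathcal U\to[0,\infty)$, and suppose that each $X_k$ sums to at most $\Gamma$ on every $k$-line. Then some $u\in\mathcal U$ has $\sum_kX_k(u)\le2n\Gamma/m$.*

*Proof.* We have $|\mathcal U|=mD_m^{n-1}$, and there are $D_m^{n-1}$ $n$-lines. For $k<n$, fix the coordinates other than $k$ and $n$. Then $u_n$ is determined by the integer $D(u)-u_k\in(-D_m,D_m)$. So there are at most $2D_m^{n-1}$ $k$-lines. Average over $\mathcal U$. ∎

### A.4 Proof of Theorem 3

Suppose that such a mechanism exists, and fix any pool states. By adding arbitrageurs whom it ignores, we may assume $n=d+1$. Take $m=2n+1$ and $D_s=(4n)^s$.

**First step: the beliefs.** In $\mathbb R^{d-1}$, let $x_1,\dots,x_{d-1}$ be the unit vectors, $x_d=-\sum_{i<d}x_i$, and $x_n=0$. These points affinely span $\mathbb R^{d-1}$. Up to scale, their only affine dependence has coefficients $(1,\dots,1,-d)$.

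For $u\in\mathcal U$, set $y_i=u_i$ for $i\le d$ and $y_n=-u_n/d$. Let the risky coordinates of $q_i$ be $\mathbf 1+\eta(x_i,y_i)$. Here $\eta>0$ is rational and small enough that all coordinates lie in $[5/6,7/6]$ for all $u$.

The determinant $\det(q_1,\dots,q_n)$ is linear in $y$, and it vanishes exactly when $y$ satisfies the same dependence. It therefore equals $\gamma D(u)$ for a rational constant $\gamma\ne0$. Define $\theta_k$ by

$$\theta_k\cdot v=\gamma^{-1}\det(q_1,\dots,q_{k-1},v,q_{k+1},\dots,q_n).$$

This vector is rational and constant along each $k$-line. It satisfies

$$\theta_k\cdot q_k=D(u),\qquad \theta_k\cdot q_i=0\ \ (i\ne k),\qquad \sum_k\theta_k=D(u)e_0. \tag{4}$$

The last identity holds because both sides agree on the basis $q_1,\dots,q_n$.

**Second step: the orders.** Let $\mathcal O$ consist of $2e_A-e_B$ and $2e_B-e_A$ for every edge $AB$. At all our beliefs, each of these orders has value in $[1/2,3/2]$.

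Modulo $e_0$, their nonnegative rational combinations include every rational vector. Indeed, $3e_A=2(2e_A-e_B)+(2e_B-e_A)$. Also $-e_B=(2e_A-e_B)+2(-e_A)$, which produces every $-e_B$ by induction along paths from $0$.

For each $k$-line, we can thus fix rational weights $w^k_o\ge0$ and a number $c_k$ with

$$\sum_{o\in\mathcal O}w_o^k\,o=\theta_k+c_ke_0.$$

Let $H$ be a common denominator of these finitely many weights. Let $M_0$ contain at least $H\sum_kw^k_o$ copies of each $o$, for every $u\in\mathcal U$.

By (4), a group with exactly that many copies hands over $H\big(D(u)+\sum_kc_k\big)e_0$. Stability therefore implies that, for some $k$,

$$\sum_ow_o^k\,r_o(M_0,\mathbf q)\ge c_k+D(u)/n. \tag{5}$$

Call $u$ *$k$-good* if (5) holds.

**Third step: each $k$-line has at most one $k$-good point.** Suppose that two such points have profiles $\mathbf q,\mathbf q'$ and sums $D<D'$. Then $D'\ge4nD$. Add $Nw^k_o$ copies of each $o$ to $M_0$, where $N$ is a large multiple of $H$. Below, $O(1)$ terms are bounded independently of $N$.

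By Sybil-proofness, the total refunds at the two profiles satisfy

$$R\ge N(c_k+D/n),\qquad R'\ge N(c_k+D'/n).$$

Every arbitrageur $i\ne k$ has $\mathsf{MEV}(q_i)=Nc_k+O(1)$. By (2) and the nonnegativity of utilities, $k$ must be the winner at both profiles.

Let $E=R-Nc_k\ge0$. By (1), the winner's vector at $\mathbf q$ is

$$z=N\theta_k-\xi-Ee_0+O(1),$$

where $\xi$ is the unfilled part of the added orders. Since $q_k\cdot z\ge0$, we have $q_k\cdot\xi+E\le ND+O(1)$. Since $\xi$ is a nonnegative combination of $\mathcal O$, we also have $q_k'\cdot\xi\le3\,q_k\cdot\xi$. So an arbitrageur with belief $q_k'$ who reports $q_k$ earns

$$q_k'\cdot z\ge ND'-3ND-O(1).$$

By (2), its honest report earns at most $\mathsf{MEV}(q_k')-R'\le ND'-ND'/n+O(1)$. Truthfulness for large $N$ gives $D'\le3nD$, a contradiction.

Finally, apply Lemma 4 to the indicators of being $k$-good, with $\Gamma=1$. Since $2n/m<1$, some $u$ is not $k$-good for any $k$. This contradicts the second step. ∎

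### A.5 Proof of Theorem 5

We may assume $n=2$. Fix a token $A$ adjacent to the numéraire. We use beliefs that equal $1$ outside coordinate $A$ and identify them with that coordinate.

Start each pool at the state that is cheapest at the all-ones belief. At that belief, $0$ is the unique best trade in $T_j$. By compactness, the best trade tends to $0$ as $v\to1$. The total value $\Phi(v)$ of the pools therefore satisfies

$$\Phi(v)=o(|v-1|). \tag{6}$$

Let $m\ge2$, let $D_s=m^s$ for $0\le s\le m$, and let $0<\eta\le1/(8D_m)$. Associate with $u\in\mathcal U$ the profile

$$q_1=1-\eta u_1,\qquad q_2=1+\eta u_2,$$

so that $q_2-q_1=\eta D(u)$. For a multiset $M$ of orders, define

$$X_1^M(u)=\frac{\big(R(M,\mathbf q)-\mathsf{MEV}_M(q_2)\big)^+}{q_2-q_1},\qquad X_2^M(u)=\frac{\big(R(M,\mathbf q)-\mathsf{MEV}_M(q_1)\big)^+}{q_2-q_1}.$$

Adding the two incentive constraints between any two beliefs shows that $z_{iA}$ is nondecreasing in $q_i$.

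**Lemma 5.** *Suppose that $|z_{1A}|,|z_{2A}|\le K$ for the orders $M$ and all profiles in $[3/4,5/4]^2$. Then $X_k^M$ sums to at most $3K$ on every $k$-line.*

*Proof.* Take $k=2$ and fix $q_1$. For $0\le s\le m$, let $a_s$ and $\pi_s$ be the second arbitrageur's quantity of $A$ and utility when it honestly reports $q_1+\eta D_s$. All these profiles lie in the square. For $s\ge1$, truthfulness gives

$$\pi_s\ge\pi_{s-1}+\eta(D_s-D_{s-1})a_{s-1}\ge\eta(D_s-D_{s-1})a_{s-1}.$$

Apply (2) with $v=q_1$ and use $q_1\cdot z_1\ge0$:

$$R-\mathsf{MEV}_M(q_1)\le-q_1\cdot z_2=\eta D_sa_s-\pi_s\le\eta D_s\Big(a_s-a_{s-1}+\frac Km\Big).$$

The terms in parentheses are nonnegative and sum to at most $3K$. For $k=1$, use the reports $q_2-\eta D_s$ and reverse the sign of the quantities. ∎

**Part (a).** Take the orders $\sigma=e_A-\frac12e_0$ and $\beta=2e_0-e_A$. Let $M'=\{\sigma,\sigma,\beta\}$ and $M''=\{\sigma,\beta,\beta\}$.

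For these two inputs, positions are automatically bounded on the square. By (1), $|z_{1A}+z_{2A}|\le c$ for a constant $c$. Monotonicity gives

$$z_{2A}(q_1,q_2)\le z_{2A}(q_1,\tfrac54)\le c-z_{1A}(q_1,\tfrac54)\le c-z_{1A}(\tfrac34,\tfrac54).$$

The lower bound and the bounds for $z_{1A}$ are symmetric. So Lemma 5 applies with some $K$ that does not depend on $m$ or $\eta$.

Suppose that the mechanism is stable. Since $\sigma+\beta=\frac32e_0$, the input $\{\sigma,\beta\}$ has $r_\sigma+r_\beta\ge\frac32$. Sybil-proofness then gives $R(M',\mathbf q)+R(M'',\mathbf q)\ge\frac92$. On the other hand,

$$\mathsf{MEV}_{M'}(q_1)+\mathsf{MEV}_{M''}(q_2)=\tfrac92-(q_2-q_1)+\Phi(q_1)+\Phi(q_2).$$

Fix $m\ge\max\{2,24K\}$. By (6), for small enough $\eta$, every $u$ satisfies $X_2^{M'}(u)+X_1^{M''}(u)>1/2$. Lemmas 4 and 5 give a point where this sum is at most $12K/m\le1/2$, a contradiction.

**Part (b).** Suppose that the mechanism is $\alpha$-stable and has leverage at most $\kappa$. Let $M_0$ contain, for every $u\in\mathcal U$, the orders

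$$\sigma(q_1)=e_A-q_1e_0,\qquad \beta(q_2)=q_2e_0-e_A.$$

Let $X_2(u)$ and $X_1(u)$ be their respective refunds on input $(M_0,\mathbf q)$, divided by $q_2-q_1$. The two orders sum to $(q_2-q_1)e_0$, so $X_1(u)+X_2(u)\ge\alpha$.

On a $2$-line, $q_1$ is fixed. Form $M$ by adding $N$ copies of $\sigma(q_1)$ to $M_0$. These copies have no value at $q_1$, so $\mathsf{MEV}_M(q_1)$ does not depend on $N$. By Sybil-proofness, $X_2^M(u)\ge NX_2(u)-O(1)$ along the line.

Lemma 5 applies with $K=\kappa N+O(1)$. Letting $N\to\infty$ shows that $X_2$ sums to at most $3\kappa$ on the line. Adding copies of $\beta(q_2)$ gives the same bound for $X_1$ on every $1$-line.

Lemma 4 now yields $\alpha\le12\kappa/m$. Since $m$ is arbitrary, $\alpha$ cannot be positive. ∎
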